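# Inexact splitting methods beyond the rate 1/N: metric entropy and the complexity of monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alves, Lorenz and Naldi showed that the Douglas–Rachford, Chambolle–Pock and Davis–Yin methods with relative errors all perform steps of one degenerate preconditioned hybrid proximal extragradient (HPE) method. We study how fast such steps can solve a monotone inclusion when a solution is known to lie in a convex set $Q$. If $Q$ is a ball, the optimal residual after $N$ steps has order $1/N$. We prove that if the entropy numbers of $Q$ are $O(n^{-\alpha})$ with $\alpha\neq1/2$, then the residual can be reduced to $O(N^{-1-\alpha})$. This holds for arbitrary monotone operators and any fixed relative tolerance below one. We obtain the same rate for the primal-dual gap, and the rate $O(N^{-2-2\alpha})$ for composite convex minimization. For symmetric $Q$ and $\alpha>1/2$ the converse holds too: a deterministic method can attain any of these three rates only if the entropy numbers are $O(n^{-\alpha})$. The equivalence fails for $0<\alpha<1/2$.

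## 1 Introduction

This paper concerns the complexity of the inclusion
$$0\in\mathcal Au \tag{1}$$
for a monotone operator $\mathcal A$ on a real Hilbert space $\mathcal H$. After a change of variables, (1) covers the structured problems
$$0\in A_1x+A_2x,\qquad 0\in A_1x+K^*A_2Kx,\qquad 0\in A_1x+A_2x+Bx,$$
with $A_1,A_2$ maximal monotone, $K$ bounded and linear, and $B$ cocoercive.

**The degenerate HPE step.** Building on [2, 3, 4], Alves, Lorenz and Naldi [1] gave a common description of inexact splitting methods for these problems. Fix a Hilbert space $\mathcal D$, a bounded linear map $\mathcal C:\mathcal D\to\mathcal H$ and a tolerance $\sigma\in[0,1)$. A *step at* $w\in\mathcal D$ returns a pair $(\tilde u,z)$ with
$$\mathcal Cz\in\mathcal A\tilde u,\qquad \|z+\tilde w-w\|\le\sigma\|\tilde w-w\|,\qquad \tilde w:=\mathcal C^*\tilde u. \tag{2}$$
We call $\|z\|$ the *residual*. If $u^*$ solves (1), we call $w^*=\mathcal C^*u^*$ a *reduced solution*. In [1] the next step is taken at $w-z$, weak convergence is proved, and the question of rates is left aside.

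**Regularity of solutions.** If one only knows a ball containing $w^*$, no choice of the points $w$ gives a residual of smaller order than $1/N$ in the worst case. Usually one knows more. The solution of a total variation problem, such as the first test problem of [1], lies in a ball of functions of bounded variation. Other problems come with Sobolev or $\ell_1$ bounds.

We measure the size of such a set $Q$ by its *entropy numbers*
$$e_n(Q)=\inf\{t>0:\ Q\text{ is covered by }2^{n-1}\text{ balls of radius }t\},\qquad n\ge1,$$
and we consider the condition
$$e_n(Q)\le Ln^{-\alpha}\quad\text{for all }n\ge1. \tag{3}$$
A ball has $\alpha=0$. The unit ball of $H^s((0,1)^d)$ has $\alpha=s/d$ in $L^2$, and the unit ball of $BV(0,1)$ has $\alpha=1$ [5]. Our aim is to find out exactly what (3) is worth to a splitting method.

**Steps as cuts.** With $d=w-\tilde w$, the error condition in (2) is equivalent to
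$$\langle z,d\rangle\ge\tfrac12\|z\|^2+\tfrac{1-\sigma^2}{2}\|d\|^2. \tag{4}$$
Each step therefore separates $w$ from the reduced solutions with a margin. We keep the step unchanged and take it at the barycenter of a log-concave measure that records $Q$ and the earlier cuts. The margin allows the entropy of $Q$ to replace the dimension in the analysis.

### 1.1 Related work

Monteiro and Svaiter [6] proved the pointwise rate $N^{-1/2}$ and the ergodic rate $N^{-1}$ for the HPE method. With exact resolvents, anchoring gives the pointwise rate $N^{-1}$ [7, 8], which is optimal on balls [9]. A recent inexact and preconditioned version is [10]. The corresponding rates are $N^{-1}$ for the primal-dual gap [11] and $N^{-2}$ for composite minimization [12, 13]. In fixed dimension, cutting planes give linear rates that deteriorate with the dimension [14, 15].

Faster dimension-free rates are known under spectral decay of a Hessian [16], and for matrix-vector products in bilinear games [17, 18]. These results exploit properties of the operators, whereas our rates come from the location of a solution. Guzmán [19] asked whether convex minimization becomes easier on an $\ell_p$ ball that is smaller than the ball of the norm measuring regularity. Recent work, beginning with [20], addresses that question up to logarithms, and we claim no priority for minimization over $\ell_p$ balls. We know of no earlier rate for general monotone inclusions in terms of metric entropy, and of no converse such as Theorem 4.1.

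Several of our tools have earlier sources. HPE steps are read as separating hyperplanes by Solodov and Svaiter, and accuracy certificates for cutting planes are due to Nemirovski, Onn and Rothblum [15]. Intrinsic volumes serve as potentials in contextual search [21]. Mourtada [22] relates the measure used below to covering numbers and local Gaussian widths, in the context of universal coding. The lower bound combines a chain construction in the style of [14, 23] with a theorem of Pisier [24].

### 1.2 Contribution

Under (3), with $\alpha\ne1/2$, we prove the rates in the last column.

| Error after $N$ steps | Solution in a ball | Solution in $Q$ |
|---|---|---|
| Residual of any scheme of the form (2) | $N^{-1}$ | $N^{-1-\alpha}$ |
| Primal-dual gap, dual solution in a ball | $N^{-1}$ | $N^{-1-\alpha}$ |
| Objective in composite minimization | $N^{-2}$ | $N^{-2-2\alpha}$ |

- The upper bounds allow relative errors and contain no logarithms and no dimension (Sections 2 and 3).
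- For every bounded, closed, symmetric convex set $Q$ and every $\alpha>1/2$, each of the three rates is attainable if and only if $e_n(Q)=O(n^{-\alpha})$ (Theorem 4.1).
- The threshold $1/2$ in this equivalence cannot be lowered (Proposition 4.4).

We count steps, that is, evaluations of the operators. Choosing the points $w$ involves only $Q$ and earlier outputs, but it requires barycenters of log-concave measures. We make no claim about running time.

### 1.3 Notation

We write $\mathbb B$ for the closed unit ball, $\Pi_U$ for the projection onto $U$, $J_T=(I+T)^{-1}$ and $t_+=\max\{t,0\}$. Constants $C$ may change from line to line and, unless stated otherwise, depend only on $\alpha$ and $\sigma$.

For a nonempty bounded subset $P$ of a finite-dimensional subspace $E$, the *Gaussian width* and the *Wills functional* are
$$\omega(P)=\mathbb E\sup_{q\in P}\langle\Gamma,q\rangle,\qquad W(P)=(2\pi)^{-\dim E/2}\int_E e^{-\operatorname{dist}(w,P)^2/2}\,dw,$$
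where $\Gamma$ is standard Gaussian in $E$. Neither depends on $E$. The functional $W$ is monotone, translation invariant, subadditive under unions and multiplicative under Cartesian products. We use three known facts.

- **(F1)** A closed halfspace containing the barycenter of a finite log-concave measure carries at least the fraction $1/e$ of its mass [25].
- **(F2)** $\ln W(P)\le\omega(P)$ [26].
- **(F3)** $\omega(P)\le C\sum_{n\ge1}e_n(P)/\sqrt n$ with an absolute constant (Dudley's bound [27]).

## 2 The degenerate HPE method with localization

The pairs $(\mathcal C^*\tilde u,z)$ with $\mathcal Cz\in\mathcal A\tilde u$ form a monotone graph in $\mathcal D\times\mathcal D$. For the analysis we fix a maximal monotone extension $\mathcal T$ of this graph. Every step then satisfies $z\in\mathcal T\tilde w$, and every reduced solution is a zero of $\mathcal T$.

If a step returns $z=0$, then $\tilde u$ solves (1) and $d=0$. In that case all procedures below stop and their guarantees hold, so we assume $z\neq0$.

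**Definition 2.1.** Let $U\subset\mathcal D$, $M\in\mathbb N$ and $r>0$. An *$(M,r)$-rule for $U$* chooses each point $w^k$ as a function of previously received unit vectors $\nu^1,\dots,\nu^{k-1}$, in such a way that
$$\min_{1\le k\le M}\langle\nu^k,w^k-u\rangle<r$$
for every sequence of unit vectors and every $u\in U$.

We first construct such rules, and then combine them with (2).

**Lemma 2.2 (Barycenter rule).** *Let $P\subset\mathcal D$ be finite-dimensional, compact and convex. Let $s>0$, $\rho\ge0$ and $M\geq1$ satisfy*
$$M\ge6\Big(\ln W(P/s)+\frac{\rho^2}{2s^2}\Big).$$
*Then $P+\rho\mathbb B$ has an $(M,2s)$-rule.*

*Proof.* By scaling, assume $s=1$. For a finite-dimensional subspace $E\supset P$, let $\mu_E$ be the measure on $E$ with density $(2\pi)^{-\dim E/2}e^{-\operatorname{dist}(w,P)^2/2}$. Put
$$\psi_k(w)=\exp\big(-(1+\langle\nu^k,w-w^k\rangle)_+\big).$$
Define $w^k$ as the barycenter of $\psi_1\cdots\psi_{k-1}\,\mu_E$, where $E$ contains $P$ and $\nu^1,\dots,\nu^{k-1}$. Let $Z_{k-1}$ be the mass of this measure. Enlarging $E$ takes the product of the measure with a standard Gaussian in the new directions, so it changes neither $w^k$ nor $Z_{k-1}$.

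Suppose that $u=q+b$, with $q\in P$ and $\|b\|\le\rho$, satisfies $\langle\nu^k,w^k-u\rangle\ge2$ for all $k\le M$. Fix $E$ containing $P$, $b$ and all the $\nu^k$.

All the measures are log-concave. We have $\psi_k\le1$ everywhere, and $\psi_k\le1/e$ on the halfspace $\langle\nu^k,w-w^k\rangle\ge0$. By (F1), $Z_k\le(1-e^{-1}+e^{-2})Z_{k-1}$. Hence
$$\ln Z_M\le\ln W(P)-0.26M.$$

For a lower bound, use $\operatorname{dist}(w,P)\le\|w-q\|$ and substitute $w=u+\Gamma$:
$$Z_M\ge\mathbb E\Big[e^{-\langle b,\Gamma\rangle-\|b\|^2/2}\prod_{k\le M}\psi_k(u+\Gamma)\Big].$$
Here $-\ln\psi_k(u+\Gamma)\le(\langle\nu^k,\Gamma\rangle-1)_+$, and the right side has mean less than $0.09$. Jensen's inequality gives $\ln Z_M\ge-\rho^2/2-0.09M$.

The two bounds imply $0.17M\le\ln W(P)+\rho^2/2\le M/6$, a contradiction. ∎

For a bounded set $Q$, let $s_N(Q)$ be the infimum of all $s>0$ for which some finite-dimensional compact convex set $P$ satisfies
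$$Q\subset P+s\sqrt N\,\mathbb B,\qquad \ln W(P/s)\le N. \tag{5}$$
By convexity and translation invariance, $W(P/s)$ is nonincreasing in $s$. Thus (5) can be met for every $s>s_N(Q)$. For such $s$, Lemma 2.2 with $\rho=2s\sqrt N$ shows that
$$Q+s\sqrt N\,\mathbb B\quad\text{has an }(18N,2s)\text{-rule}. \tag{6}$$

**Proposition 2.3 (Entropy estimates).** *Let $Q$ be closed and convex.*

*i) If $Q$ is compact, then $s_N(Q)\le\omega(Q)/N$, where $\omega(Q)$ is the supremum of the widths of finite subsets of $Q$.*

*ii) If (3) holds with $\alpha\ge0$ and $\alpha\ne1/2$, then $s_N(Q)\le CLN^{-1/2-\alpha}$. For $\alpha=1/2$ the bound holds with an extra factor $\ln(2N)$.*

*Proof.* For i), let $P$ be the convex hull of a sufficiently fine finite net in $Q$ and apply (F2).

For ii), first let $\alpha\le1/2$. There is a set $T\subset Q$ of at most $2^{N-1}$ points with $Q\subset T+3LN^{-\alpha}\mathbb B$. Take $P=\operatorname{conv}T$. We have $e_n(T)\le e_n(Q)$ for all $n$, and $e_n(T)=0$ for $n\ge N$. By (F3),
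$$\omega(P)=\omega(T)\le CL\sum_{n<N}n^{-1/2-\alpha}.$$
By (F2), condition (5) holds with $s=\max\{3LN^{-1/2-\alpha},\,\omega(P)/N\}$, which has the claimed size.

Now let $\alpha>1/2$. Then $Q$ is compact, so there are polytopes $P\subset Q$ arbitrarily close to $Q$. Cover such a $P$ by $2^{N-1}$ balls of radius $2LN^{-\alpha}$, and let $P_i$ be their nonempty intersections with $P$. Then $e_n(P_i)\le2L\max\{n,N\}^{-\alpha}$, and (F3) gives $\omega(P_i)\le C_1LN^{1/2-\alpha}$. For $s=4C_1LN^{-1/2-\alpha}$, (F2) yields
$$W(P/s)\le\sum_iW(P_i/s)\le2^{N-1}e^{N/4}\le e^N.\qquad∎$$

The following algorithm feeds the steps (2) into a rule.

> **Algorithm 1 (Localized HPE method).** Input: a nonempty bounded closed convex set $U$ and an $(M,r)$-rule for it.
>
> For $k=1,\dots,M$:
> 1. Obtain $w^k$ from the rule.
> 2. If $\operatorname{dist}(w^k,U)\ge r$, let $\nu^k$ be the unit vector along $w^k-\Pi_Uw^k$.
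> 3. Otherwise take a step at $w^k$, obtain $(\tilde u^k,z^k)$, and let $\nu^k=z^k/\|z^k\|$.

**Proposition 2.4 (Certificate).** *Let $I$ be the set of indices at which Algorithm 1 takes a step. There are weights $t_k\ge0$, $k\in I$, which sum to one and depend only on $U$ and the observed data, such that*
$$\sum_{k\in I}t_k\Big(\langle z^k,\tilde w^k-u\rangle+\tfrac{1-\sigma^2}{2}\|d^k\|^2\Big)\le\frac{r^2}2\qquad\text{for all }u\in U. \tag{7}$$

*Proof.* For $k\notin I$ we have $\langle\nu^k,w^k-u\rangle\ge r$ on $U$. By Definition 2.1, for every $u\in U$ at least one of the numbers
$$\ell_k(u)=\langle z^k,w^k-u\rangle-r\|z^k\|,\qquad k\in I,$$
is therefore negative. So the convex set $\{(\ell_k(u))_{k\in I}:u\in U\}$ misses the nonnegative orthant. Separating the two sets gives weights with $\sum t_k\ell_k\le0$ on $U$. Now insert $w^k=\tilde w^k+d^k$ and use (4) together with $r\|z^k\|\le\frac12\|z^k\|^2+\frac12r^2$. ∎

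Inequality (7) concerns an average. To obtain a single step with small residual we use regularization at geometrically varying scales, an idea from [28]. Write
$$\delta_\lambda(a)=\|a-J_{\lambda\mathcal T}a\|/\lambda,\qquad\kappa=(1-\sigma^2)^{-1/2}.$$

**Lemma 2.5.** *Let $\Lambda=2^J$ and $a\in\mathcal D$. With at most $4\Lambda+1$ steps one can produce a step with $\|z\|\le C\delta_\Lambda(a)$.*

*Proof.* Fix an integer $\lambda\ge2$. Put $p=J_{\lambda\mathcal T}a$, $v=(a-p)/\lambda\in\mathcal Tp$ and $\delta=\|v\|$. Starting from $w=a$, take a step at $w$ and move to
$$w^+=\frac{w-z+a/\lambda}{1+1/\lambda}.$$
Then $(1+1/\lambda)(w^+-p)=w-p-(z-v)$. Monotonicity gives $\langle z-v,w-p\rangle\ge\langle z-v,d\rangle$. Therefore
$$\begin{aligned}(1+1/\lambda)^2\|w^+-p\|^2&\le\|w-p\|^2+\|z-d-v\|^2-\|d\|^2\\&\le\|w-p\|^2+(\sigma\|d\|+\delta)^2-\|d\|^2\\&\le\|w-p\|^2+\kappa^2\delta^2.\end{aligned}$$
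Since $(1+1/\lambda)^\lambda\ge2$, the point $a'$ reached after $j\lambda$ iterations satisfies
$$\|a'-p\|\le(2^{-j}\lambda+\kappa\sqrt\lambda)\,\delta.$$
The function $\delta_{\lambda/2}$ is $(2/\lambda)$-Lipschitz, and $\delta_{\lambda/2}(p)\le\|v\|$. Hence
$$\delta_{\lambda/2}(a')\le\big(1+2^{1-j}+2\kappa\lambda^{-1/2}\big)\,\delta_\lambda(a).$$

Apply this successively for $j=1,\dots,J$ with $\lambda=2^{J-j+1}$. This takes at most $4\Lambda$ steps, and the product of the factors is at most $e^{2+5\kappa}$. We reach a point $w$ with $\delta_1(w)\le C\delta_\Lambda(a)$.

Take one more step at $w$, and put $v=w-J_{\mathcal T}w$. Monotonicity gives $\langle z-v,v-d\rangle\ge0$, so $\|v-d\|\le\|z-d\|\le\sigma\|d\|$. Consequently $\|z\|\le(1+\sigma)\|d\|\le\frac{1+\sigma}{1-\sigma}\delta_1(w)$. ∎

**Proposition 2.6 (Residual).** *Suppose that the set $U$ in Algorithm 1 contains $w^*+\rho\mathbb B$ for a reduced solution $w^*$ and some $\rho>0$. Then at most $10M$ steps produce a step with*
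$$\|z\|\le C\big(r^2/\rho+r/\sqrt M\big).$$

*Proof.* Put $\bar w=\sum t_k\tilde w^k$ and $\bar z=\sum t_kz^k$. Maximize (7) over $w^*+\rho\mathbb B$ and use $\langle z^k,\tilde w^k-w^*\rangle\ge0$. This gives
$$\|\bar z\|\le\frac{r^2}{2\rho},\qquad\sum t_k\|d^k\|^2\le\kappa^2r^2.$$
Steps are taken only within distance $r$ of $U$, so $\operatorname{dist}(\bar w,U)\le2\kappa r$. With $u=\Pi_U\bar w$, inequality (7) yields
$$\sum t_k\langle z^k,\tilde w^k-\bar w\rangle\le\varepsilon:=r^2/2+2\kappa r\|\bar z\|.$$

Let $\Lambda\in[M,2M)$ be a power of two, $p=J_{\Lambda\mathcal T}\bar w$ and $v=(\bar w-p)/\Lambda$. By monotonicity,
$$0\le\sum t_k\langle z^k-v,\tilde w^k-p\rangle\le\varepsilon+\Lambda\langle\bar z-v,v\rangle.$$
It follows that
$$\delta_\Lambda(\bar w)=\|v\|\le\|\bar z\|+\sqrt{\varepsilon/\Lambda}\le C\big(\|\bar z\|+r/\sqrt M\big).$$
Apply Lemma 2.5 with $a=\bar w$. ∎

For minimization problems a rule can also be combined with Nesterov's coupling of two sequences [12].

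**Proposition 2.7 (Objective values).** *Let $\mathcal C=I$ and $\mathcal A=\partial F$, with $F$ proper, convex and lower semicontinuous. Suppose that $Q$ contains a minimizer $x^*$ and has an $(M,r)$-rule. Put $\varepsilon=r^2/M$. From a point $x$ with $F(x)-F(x^*)\le D\varepsilon$, at most $(2D+1)M$ steps, each with an evaluation of $F$, produce a point with objective error at most $\varepsilon$.*

*Proof.* Let $c$ be the current point of the rule, and take a step at $w=x+(c-x)/M$. If $F(\tilde w)\le F(x)-\varepsilon/(2M)$, replace $x$ by $\tilde w$ and keep $c$. Otherwise keep $x$ and pass $z/\|z\|$ to the rule. Stop when $M$ vectors have been passed. The first alternative occurs at most $2DM$ times.

Suppose that the final error exceeds $\varepsilon$. Then the error exceeds $\varepsilon$ throughout, so $u=x+(x^*-x)/M$ always satisfies $F(u)\le F(x)-\varepsilon/M$. Whenever a vector is passed to the rule, (4) and $z\in\partial F(\tilde w)$ give
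$$\frac{\langle z,c-x^*\rangle}M=\langle z,w-u\rangle\ge\frac{\|z\|^2}2+F(\tilde w)-F(u)\ge\frac{\|z\|^2}2+\frac{\varepsilon}{2M}\ge\frac{r\|z\|}M.$$
This contradicts Definition 2.1 at the point $x^*$. ∎

We can now prove the first main result.

**Theorem 2.8 (Rates from entropy).** *Let $Q\subset\mathcal D$ be a known closed convex set that contains a reduced solution and satisfies (3) with $\alpha\ge0$, $\alpha\ne1/2$. For every $N\ge1$:*

*i) A deterministic method using at most $180N$ steps (2) produces a step with*
$$\|z\|\le CLN^{-1-\alpha}.$$

*ii) If $\mathcal C=I$ and $\mathcal A=\partial F$ as in Proposition 2.7, a deterministic method using at most $CN$ steps and evaluations of $F$ produces $x$ with*
$$F(x)-\min F\le CL^2N^{-2-2\alpha}.$$

*Proof.* Let $s>s_N(Q)$. By (6), Proposition 2.6 applies with $M=18N$, $r=2s$, $\rho=s\sqrt N$ and $U=Q+\rho\mathbb B$. It gives
$$\|z\|\le Cs/\sqrt N. \tag{8}$$
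Now i) follows from Proposition 2.3.

For ii), take one step at any $w\in Q$. By (4) and $\operatorname{diam}Q\le2L$,
$$F(\tilde w)-F(x^*)\le\langle z,w-x^*\rangle-\tfrac12\|z\|^2\le2L^2.$$
By (6) and Proposition 2.3, $Q$ has $(M_j,r_j)$-rules with $M_j=18\cdot2^j$ and $r_j=C_2L\,2^{-j(1/2+\alpha)}$, for a fixed $C_2\geq1$. The numbers $\varepsilon_j=r_j^2/M_j$ start at a constant multiple of $L^2$ and decrease by the factor $2^{2+2\alpha}$ each time. Apply Proposition 2.7 successively for $j=0,\dots,\lceil\log_2N\rceil$. Stage $j$ takes at most $C2^j$ steps. ∎

**Remark 2.9.** Bound (8) holds for every bounded closed convex $Q$ containing a reduced solution. It gives the residual $CLN^{-3/2}\ln(2N)$ when $\alpha=1/2$, and the residual $C\,\omega(Q)N^{-3/2}$ for compact $Q$.

## 3 Applications to splitting methods

We apply Section 2 to the three inexact schemes of [1]. Their resolvent evaluations and error tests are unchanged. Only the point from which each iteration starts is different.

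### 3.1 Douglas–Rachford

Consider $0\in A_1x+A_2x$ with stepsize $\tau>0$. By [1, Section 3.1], one outer iteration of the Eckstein–Yao method from $w$ is a step (2). It produces $a_i\in A_i\tilde x_i$ with
$$z=\tilde x_1-\tilde x_2=\tau(a_1+a_2).$$
The reduced solutions are the points $x^*+\tau a^*$ with $a^*\in A_1x^*$ and $-a^*\in A_2x^*$. Theorem 2.8 thus reads as follows.

**Theorem 3.1.** *Suppose that such a point $x^*+\tau a^*$ lies in a known closed convex set satisfying (3), with $\alpha\ne1/2$. Then $180N$ inexact Douglas–Rachford steps produce $a_i\in A_i\tilde x_i$ with*
$$\|\tilde x_1-\tilde x_2\|=\tau\|a_1+a_2\|\le CLN^{-1-\alpha}.$$

For example, let two closed convex subsets of $L^2((0,1)^d)$ have a common point in the unit ball of $H^s$, with $s\neq d/2$. Then $N$ projections suffice to find points of the two sets at distance $O(N^{-1-s/d})$.

### 3.2 Chambolle–Pock

Let $f,g$ be proper, convex and lower semicontinuous, and let
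$$\mathcal L(x,y)=f(x)+\langle Kx,y\rangle-g(y).$$
For bounded closed convex sets $X$ and $Y$, define
$$\operatorname{gap}_{X\times Y}(\bar x,\bar y)=\sup_{x\in X,\,y\in Y}\big[\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\big].$$
Regularity of either variable improves the rate, and the two gains add. Below, $\|K\|$ may be replaced by any positive upper bound.

**Theorem 3.2.** *Let $s_1>s_N(X)$ and $s_2>s_N(Y)$. Then $18N$ inexact Chambolle–Pock steps produce $(\bar x,\bar y)$ with*
$$\operatorname{gap}_{X\times Y}(\bar x,\bar y)\le4\|K\|s_1s_2.$$
*In particular, if $X$ and $Y$ satisfy (3) with $(L_1,\alpha_1)$ and $(L_2,\alpha_2)$, where $\alpha_i\ne1/2$, the gap is at most $C\|K\|L_1L_2N^{-1-\alpha_1-\alpha_2}$.*

*Proof.* Choose $\tau=s_1/(s_2\|K\|)$ and $\theta=s_2/(s_1\|K\|)$, and set
$$\mathcal A=\begin{bmatrix}\partial f&K^*\\-K&\partial g\end{bmatrix},\qquad\mathcal M=\begin{bmatrix}I/\tau&-K^*\\-K&I/\theta\end{bmatrix},\qquad\mathcal C=\mathcal M^{1/2}.$$
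By [1, Section 3.2], an inexact iteration from $u$ gives $\mathcal Mv\in\mathcal A\tilde u$ with $\|\mathcal C(v+\tilde u-u)\|\le\sigma\|\mathcal C(\tilde u-u)\|$. This is a step at $\mathcal Cu$ with $z=\mathcal Cv$.

By (5) and the multiplicativity of $W$, the set $\hat U=(X/s_1)\times(Y/s_2)$ lies in some $P+\sqrt{2N}\,\mathbb B$ with $\ln W(P)\le2N$. By Lemma 2.2 it has an $(18N,2)$-rule, with points $\hat w^k$.

Let $T=\mathcal C\operatorname{diag}(s_1I,s_2I)$. Since $\mathcal M\preceq2\operatorname{diag}(I/\tau,I/\theta)$, we have $\|T\|^2\le2\|K\|s_1s_2$. We obtain an $(18N,2\|T\|)$-rule for $U=T\hat U=\mathcal C(X\times Y)$ by playing $T\hat w^k$ and passing the normalized vector $T^*\nu^k$ to the original rule. If $T^*\nu^k=0$, any unit vector may be passed. All points played lie in the range of $\mathcal C$, so the steps are available.

For $u=(x,y)$, the subgradient inequalities give
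$$\langle z^k,\tilde w^k-\mathcal Cu\rangle=\langle\mathcal Cz^k,\tilde u^k-u\rangle\ge\mathcal L(\tilde x^k,y)-\mathcal L(x,\tilde y^k).$$
By (7) and convexity, $(\bar x,\bar y)=\sum t_k\tilde u^k$ has gap at most $2\|T\|^2$. The last claim follows from Proposition 2.3. ∎

### 3.3 Davis–Yin and composite minimization

Consider $0\in A_1x+A_2x+Bx$, where $B$ is $1/\beta$-cocoercive. Let $\gamma\in(0,2/\beta)$ and $\eta=\gamma\beta/(4-\gamma\beta)<1$. By [1, Section 3.3], an inexact Davis–Yin iteration from $\hat w$ is a step at $(1+\eta)\hat w$, with
$$z=\tilde x_1-\tilde x_2=\gamma(a_1+a_2+B\tilde x_1),\qquad a_i\in A_i\tilde x_i.$$
The reduced solutions are $(1+\eta)(x^*+\gamma a^*)$, where $a^*\in A_1x^*$ and $-a^*\in A_2x^*+Bx^*$.

**Theorem 3.3.** *Let $Q$ be a known closed convex set satisfying (3), with $\alpha\ne1/2$.*

*i) If $Q$ contains such a point $x^*+\gamma a^*$, then $180N$ inexact Davis–Yin steps give*
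$$\|\tilde x_1-\tilde x_2\|=\gamma\|a_1+a_2+B\tilde x_1\|\le CLN^{-1-\alpha}.$$

*ii) Let $F=f+h$, with $f$ proper, convex and lower semicontinuous, and $h$ convex with $\beta$-Lipschitz gradient. If $Q$ contains a minimizer, then $CN$ inexact forward-backward steps and evaluations of $F$ give*
$$F(x)-\min F\le C\beta L^2N^{-2-2\alpha}.$$

*Proof.* Part i) is Theorem 2.8 for the set $(1+\eta)Q$. For ii), take $\gamma=1/(4\beta)$. An inexact forward-backward step at $w$ finds $a\in\partial f(\tilde x)$ with
$$\|\gamma a+\tilde x-w+\gamma\nabla h(w)\|\le\tfrac12\|\tilde x-w\|.$$
Then $z=\gamma(a+\nabla h(\tilde x))$ defines a step (2) for $\partial(\gamma F)$ with $\sigma=3/4$. Apply Theorem 2.8 ii). ∎

**Remark 3.4.** The continuous version of the first test problem in [1] is to minimize $\frac12\|Hx-b\|^2+\lambda\,\mathrm{TV}(x)$ over $L^2(0,1)$. If $H$ does not annihilate constants, comparison with $x=0$ gives a computable bound on the $BV$ norm of every minimizer. So $\alpha=1$, and the objective error is $O(N^{-4})$ for every such bounded $H$. The guarantee of FISTA [13] with the same proximal and gradient evaluations is $O(N^{-2})$.

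## 4 Optimality of the rates

Let $Q$ be a nonempty bounded closed convex set with $Q=-Q$ in an infinite-dimensional Hilbert space. We consider all deterministic methods that know $Q$ and make $N$ oracle calls, at arbitrary points and with arbitrary stepsizes. An infeasible output has infinite error. We define three minimax errors.

- $\mathcal R_N(Q)$ refers to the problems of Section 3.1 with $x^*+a^*\in Q$. The oracles are the resolvents of $A_1$ and $A_2$. The method outputs $a_i\in A_ix_i$, and its error is $\|x_1-x_2\|+\|a_1+a_2\|$.
- $\mathcal G_N(Q)$ refers to the problems of Section 3.2 with $\|K\|\le1$ and a saddle point in $Q\times\mathbb B$. The oracles are $K$, $K^*$ and the proximal maps of $f$ and $g$. The error is $\operatorname{gap}_{Q\times\mathbb B}$.
- $\mathcal F_N(Q)$ refers to the problems of Theorem 3.3 ii) with $\beta=1$. The oracles are $\nabla h$, the proximal map of $f$, and the values of $f$ and of $h$. The error is the objective error.

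**Theorem 4.1 (Characterization).** *For $\alpha>1/2$ the following are equivalent:*

*i) $e_n(Q)=O(n^{-\alpha})$;*

*ii) $\mathcal R_N(Q)=O(N^{-1-\alpha})$;*

*iii) $\mathcal G_N(Q)=O(N^{-1-\alpha})$;*

*iv) $\mathcal F_N(Q)=O(N^{-2-2\alpha})$.*

*Moreover, if $e_n(Q)\asymp n^{-\alpha}$, then as $N\to\infty$,*
$$\mathcal R_N(Q)\asymp\mathcal G_N(Q)\asymp N^{-1-\alpha},\qquad\mathcal F_N(Q)\asymp N^{-2-2\alpha}.$$

The proof uses the radii of balls contained in projections of $Q$:
$$m_k(Q)=\sup\{b\ge0:\ b(\mathbb B\cap G)\subset\Pi_GQ\text{ for some subspace }G\text{ of dimension }k\}.$$
These numbers are nonincreasing in $k$, and comparing volumes gives $m_k(Q)\le2e_k(Q)$.

**Lemma 4.2.** *For all $N\ge1$,*
$$\min\Big\{\mathcal R_N(Q),\ \mathcal G_N(Q),\ \sqrt{2\mathcal F_N(Q)}\Big\}\ge\frac{m_{2N+2}(Q)}{N+1}.$$

*Proof.* Let $b(\mathbb B\cap G)\subset\Pi_GQ$ with $\dim G=2N+2$, and put $n=N+1$. For orthonormal $\xi_1,\dots,\xi_n\in G$, consider the $n$ equations
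$$\langle x,\xi_1\rangle=b/\sqrt n,\qquad\langle x,\xi_j-\xi_{j-1}\rangle=0\quad(2\le j\le n).$$
Let $V_1$ be the affine subspace defined by the odd-numbered equations, and $V_2$ the linear subspace defined by the even-numbered ones. Some $q\in Q$ has $\Pi_Gq=(b/\sqrt n)\sum_j\xi_j$, and then $q\in V_1\cap V_2$.

Consider a method that requests $N$ projections onto $V_1$ or $V_2$ and outputs a point $x$. After its $k$th query, choose $\xi_k$ orthogonal to the first $k$ queries and to the earlier $\xi_j$. The $k$th query then satisfies every equation numbered above $k$. Equations of equal parity have orthogonal normals, so the answer depends only on $\xi_1,\dots,\xi_k$. Finally choose $\xi_n$ orthogonal to all queries, to the earlier $\xi_j$ and to $x$. These are at most $2N+1$ conditions, so all choices are possible.

If $x\in V_1$ and $y\in V_2$, telescoping gives
$$\frac b{\sqrt n}=\langle x,\xi_1-\xi_n\rangle=\sum_{j\text{ even}}\langle x-y,\xi_{j-1}-\xi_j\rangle\le\sqrt n\,\|x-y\|.$$
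Thus $\operatorname{dist}(x,V_2)\ge b/n$ whenever $x\in V_1$.

Let $f$ be the indicator function of $V_1$. We use the following instances.

- For $\mathcal R_N$, let $A_i$ be the normal cone operator of $V_i$. Then $x^*=q$ and $a^*=0$ form a solution.
- For $\mathcal G_N$, take $g=0$ and $K=I-\Pi_{V_2}$. Then $(q,0)$ is a saddle point.
- For $\mathcal F_N$, take $h=\frac12\operatorname{dist}(\cdot,V_2)^2$. Then $q$ is a minimizer.

Each oracle call is determined by at most one projection. The three errors are at least $b/n$, $b/n$ and $\frac12(b/n)^2$, respectively. ∎

To pass from $m_k$ to $e_n$ we use the following theorem [24, Theorem 7.13 and Corollary 7.15].

**Pisier's theorem.** *For every $\beta>1/2$ there is $C_\beta$ with the following property. For each symmetric convex body $Z\subset\mathbb R^d$ there is a centered ellipsoid $\mathcal E$ such that, for $1\le i\le d$:*

*(a) $Z$ is covered by $2^{i-1}$ translates of $C_\beta(d/i)^\beta\mathcal E$;*

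*(b) $\mathcal E\subset C_\beta(d/i)^\beta Z+S$ for some subspace $S$ of dimension less than $i$.*

The next lemma adapts the dimension-halving argument used to compare entropy and volume numbers in [24].

**Lemma 4.3.** *For every $\beta>1/2$ there are $C$ and an integer $t_0$, depending only on $\beta$, such that for all integers $n,\ell\ge1$,*
$$e_{(t_0+2\ell)n}(Q)\le C2^{-\ell}e_n(Q)+C\sum_{j\ge0}2^{\beta j}m_{2^jn}(Q). \tag{9}$$

*Proof.* If $e_i(Q)>t$, then $Q$ contains $2^{i-1}+1$ points at mutual distances greater than $t$. Any subspace $E$ containing them has $e_i(\Pi_EQ)\ge t/2$. It therefore suffices to bound the entropy numbers of $\Pi_EQ$ for subspaces of dimension $4\cdot2^Jn$, uniformly in $J$. For fixed $E$ we may assume that $Q$ has nonempty interior: replace it by $Q+\epsilon\mathbb B$, which increases each $m_k$ and $e_n$ by at most $\epsilon$, and let $\epsilon\to0$ in the finite sum obtained below. Choose $\beta'>1/2$ and $\delta>0$ with $\beta'(1+\delta)=\beta$.

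Let $E'$ be a subspace of dimension $4k$. Apply Pisier's theorem with exponent $\beta'$ to $\Pi_{E'}Q$. Write $E'=E^+\oplus E^-$, where $E^+$ is spanned by the $2k$ longest axes of $\mathcal E$ and $E^-$ by the others. Let $a$ be the $2k$th largest semiaxis.

Take $S$ from (b) with $i=k$. The space $G=E^+\cap S^\perp$ has dimension at least $k$, and $a(\mathbb B\cap G)\subset\mathcal E$. Projecting (b) onto $G$ shows that $a\le Cm_k(Q)$. Since $\Pi_{E^-}\mathcal E\subset a\mathbb B$, part (a) gives
$$e_i(\Pi_{E^-}Q)\le C\,m_k(Q)\,(k/i)^{\beta'},\qquad1\le i\le k. \tag{10}$$

Start with $E'=E$ and perform this splitting for $k=2^jn$, $j=J,\dots,0$, continuing each time with $E^+$. This yields an orthogonal decomposition
$$E=E_*\oplus E_0^-\oplus\dots\oplus E_J^-,\qquad\dim E_*=2n.$$
By (10) with $i=\lceil n2^{-\delta j}\rceil$, the projection of $Q$ onto $E_j^-$ is covered by at most $2^{n2^{-\delta j}}$ balls of radius $C2^{\beta j}m_{2^jn}(Q)$. By the standard volume bound in dimension $2n$, the projection onto $E_*$ is covered by $2^{n-1+2n\ell}$ balls of radius $C2^{-\ell}e_n(Q)$. Taking the product of these covers proves (9), with $t_0=1+\lceil\sum_{j\ge0}2^{-\delta j}\rceil$. ∎

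*Proof of Theorem 4.1.* In this proof constants may depend on $Q$. Theorems 3.1, 3.2 and 3.3 with exact resolvents show that i) implies ii), iii) and iv).

Conversely, by Lemma 4.2 each of ii), iii) and iv) implies $m_k(Q)=O(k^{-\alpha})$. Fix $\beta\in(1/2,\alpha)$. The sum in (9) is then $O(n^{-\alpha})$. Choose $\ell$ so large that $t=t_0+2\ell$ satisfies $C2^{-\ell}t^\alpha\le1/2$. Then
$$(tn)^\alpha e_{tn}(Q)\le\tfrac12n^\alpha e_n(Q)+C'.$$
So $n^\alpha e_n(Q)$ is bounded along the powers of $t$. Since $e_n(Q)$ is nonincreasing, i) follows.

Finally let $e_n(Q)\asymp n^{-\alpha}$. For a large fixed $\ell$, the first term on the right of (9) is at most half of the left side. Hence, for some $c>0$ and all $n$,
$$\sum_{j\ge0}2^{\beta j}m_{2^jn}(Q)\ge cn^{-\alpha}.$$
Because $m_k\le2e_k$, the terms with $j\ge j_0$ contribute at most $C2^{-(\alpha-\beta)j_0}n^{-\alpha}$. For a large fixed $j_0$ this is at most $cn^{-\alpha}/2$. The remaining terms sum to at most $j_02^{\beta j_0}m_n(Q)$. Therefore $m_n(Q)\ge c'n^{-\alpha}$, and Lemma 4.2 gives the three lower bounds. ∎

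For $0<\alpha<1/2$ the upper bounds cannot be improved in general. The ellipsoid with semiaxes $k^{-\alpha}$ has $e_k\asymp k^{-\alpha}$ and $m_k\ge k^{-\alpha}$, so Lemma 4.2 applies. In this range, however, small entropy is no longer necessary.

**Proposition 4.4.** *The set $Q=\{x\in\ell_2:\|x\|_1\le1\}$ has $e_n(Q)\ge1/\sqrt2$ for all $n$. Nevertheless,*
$$\mathcal R_N(Q)=O\big(N^{-3/2}\sqrt{\ln N}\big).$$

*Proof.* The first claim holds because $Q$ contains an infinite orthonormal sequence. Put $d=18N^3$ and $s=\sqrt{2\ln(2d)}/N$. By Proposition 2.6 and Section 3.1, it suffices to construct an $(18N,4s)$-rule for $Q+s\sqrt N\,\mathbb B$.

Call coordinate $i$ *active after round $k$* if $|\nu^j_i|>s$ for some $j\le k$. At most $18N/s^2\le d$ coordinates ever become active. Assign each newly active coordinate to an unused coordinate of $\mathbb R^d$. Let $R_k:\ell_2\to\mathbb R^d$ copy the coordinates active after round $k$ to their assigned places, with $R_0=0$.

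Let $P$ be the unit $\ell_1$ ball of $\mathbb R^d$, viewed as a subset of $\mathbb R^d\times\ell_2$. By (F2), $\ln W(P/s)\le\sqrt{2\ln(2d)}/s=N$. So Lemma 2.2 provides an $(18N,2s)$-rule for $P+s\sqrt N\,\mathbb B$.

When that rule proposes $(a^k,b^k)$, play $w^k=R_{k-1}^*a^k+b^k$. On receiving $\nu^k$, pass it the normalization of $(R_k\nu^k,\nu^k)$, a vector of norm at most $\sqrt2$. The measure defining $(a^k,b^k)$ is invariant under sign changes of the coordinates still unused after round $k-1$. Hence $a^k$ vanishes there, and $R_{k-1}^*a^k=R_k^*a^k$.

Let $u=q+b$ with $q\in Q$ and $\|b\|\le s\sqrt N$. Then $\hat u=(R_{18N}q,b)$ belongs to $P+s\sqrt N\,\mathbb B$. The inactive entries of $\nu^k$ are at most $s$ in absolute value, so
$$\big\langle(R_k\nu^k,\nu^k),\,(a^k,b^k)-\hat u\big\rangle\ge\langle\nu^k,w^k-u\rangle-s.$$
For some $k$ the left side is less than $2\sqrt2\,s$. For this $k$ we get $\langle\nu^k,w^k-u\rangle<4s$. ∎

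**Remark 4.5.** We do not characterize the sets that admit a given rate with $\alpha\le1/2$, and we do not know whether the logarithm at $\alpha=1/2$ is needed. Our lower bounds do not cover randomized methods.

## References

1. M. M. Alves, D. A. Lorenz, E. Naldi. A general framework for inexact splitting algorithms with relative errors and applications to Chambolle–Pock and Davis–Yin methods. arXiv:2407.05893.
2. K. Bredies, E. Chenchene, D. A. Lorenz, E. Naldi. Degenerate preconditioned proximal point algorithms. *SIAM J. Optim.* 32 (2022).
3. M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7 (1999).
4. J. Eckstein, W. Yao. Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM. *Math. Program.* 170 (2018).
5. M. Š. Birman, M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73 (1967).
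6. R. D. C. Monteiro, B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.* 20 (2010).
7. F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.* 15 (2021).
8. D. Kim. Accelerated proximal point method for maximally monotone operators. *Math. Program.* 190 (2021).
9. J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML* (2022).
10. L. Yang, H. Lan, D. Hou, L. Liang, K.-C. Toh. An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742.
11. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.* 40 (2011).
12. Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27 (1983).
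13. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).
14. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).
15. A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35 (2010).
16. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
17. I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426.
18. I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
19. C. Guzmán. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. *COLT* (2015).
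20. D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. Preprint (2026). Cited from memory and not used in any proof.
21. R. Paes Leme, J. Schneider. Contextual search via intrinsic volumes. *FOCS* (2018).
22. J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
23. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.
24. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press (1989).
25. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30 (2007).
26. R. A. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.* 24 (1996).
27. R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1 (1967).
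28. Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS* (2018).
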